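# Thresholds for the learnability of E-pattern languages

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reidenbach proved that the E-pattern languages over two letters cannot be inferred from positive data. We ask how simple the patterns can be while this obstruction persists. Over two letters, it persists if every variable occurs at most twice, which is optimal. Over $q\ge4$ letters, we determine the critical number of occurrences up to an asymptotic factor of two: the patterns with at most $m$ occurrences of each variable yield a learnable class if $m\le(q-3)/2$, and a non-learnable class if $m\ge q+3$. For the number of terminals we obtain the exact threshold over every finite alphabet with $q\ge2$ letters: the patterns with at most $\ell$ occurrences of terminals yield a learnable class if and only if $\ell\le q-3$.

*Key words:* pattern languages, inductive inference, telltales, variable frequency

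## 1 Introduction

A pattern is a string of variables and terminal letters. It describes the words that arise when every variable is replaced by a terminal word, the same one at each of its occurrences. Thus $x_1\,\mathtt a\,x_2\,\mathtt b\,x_1$ describes $\mathtt{aaaba}$, but not $\mathtt{ba}$. If variables may be replaced by the empty word, it also describes $\mathtt{ab}$ and $\mathtt{babb}$. Angluin [1] introduced pattern languages without this possibility. The variant that admits it is due to Shinohara [12], and its languages are called *erasing* or *E-pattern languages*.

In Gold's model [5], a learner reads an enumeration of an unknown language and must eventually settle on a correct description of it. Angluin's pattern languages are learnable in this sense [1]. Reidenbach [10] showed that the E-pattern languages over two letters are not, even if the patterns are terminal-free. He later proved that the terminal-free class is learnable over three or more letters, whereas the full class is not learnable over three or four letters [11].

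Several positive results restrict the use of variables. One may bound their number (Wright [13]), let each of them occur once (Shinohara [12]), or let each of them occur *exactly* $m$ times (Mitchell [7]). Much less is known about *$m$-regular* patterns, in which each variable occurs *at most* $m$ times. Gao [4] adapted the proof in [10] to show that the 4-regular patterns over two letters yield a non-learnable class, and he singled out $m$-regular patterns over finite non-unary alphabets as the most delicate case of his study.

The present paper locates the boundary of learnability for these classes. For two letters we lower Gao's bound from four to the optimal value two. So the variables may all occur once, or all occur twice, but admitting both kinds together destroys learnability. For larger alphabets we show that the critical frequency grows linearly with the number of letters. In particular, for every fixed $m$ the class is learnable over all sufficiently large finite alphabets. The same tools determine exactly how many terminals are needed for non-learnability. The two theorems on terminal-free patterns in [10] and [11] are the case $\ell=0$ of this classification.

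We build on several earlier ideas. Our negative proofs follow the passe-partout method of [10]. Matching a terminal inside the image of a variable is the source of ambiguity in the examples of [11], and disjunctions of conditions are encoded in patterns, by different means, in [6] and [3]. Our marker words come from the inclusion criteria of Jiang, Salomaa, Salomaa and Yu [6] and of Ohlebusch and Ukkonen [9]. Telltale words that reserve a letter for one variable are taken from [10,11]. Shifted terminals, and substitutions that avoid adjacent terminals, also appear in the work of Mousawi and Zilles [8] on equal-length relational patterns.

## 2 Preliminaries

Throughout, $\Sigma$ is a finite alphabet of $q\ge2$ *terminals*, $X$ is an infinite set of *variables*, and $\varepsilon$ is the empty word. A *factor* is a contiguous substring, and $|w|_z$ is the number of occurrences of the symbol $z$ in $w$.

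A *pattern* is a word $\alpha\in(\Sigma\cup X)^+$, and $\mathrm{var}(\alpha)$ is its set of variables. A *substitution* is a morphism $\sigma:(\Sigma\cup X)^*\to\Sigma^*$ that fixes all terminals. If $\sigma(\alpha)=w$, then $\sigma$ is a *parse* of $w$ for $\alpha$. The words that have a parse form the E-pattern language $L_\Sigma(\alpha)$, or $L(\alpha)$ for short. A *variable morphism* is an endomorphism of $(\Sigma\cup X)^*$ that fixes all terminals and maps $X$ into $X^*$. Every variable morphism $\phi$ satisfies $L(\phi(\alpha))\subseteq L(\alpha)$.

The *frequency* of a variable $x$ in $\alpha$ is $|\alpha|_x$. A pattern is *$m$-regular* if all frequencies are at most $m$, and $\mathrm{ePAT}^{\le m}_\Sigma$ is the class of languages of these patterns.

The *skeleton* $\mathrm{sk}(\alpha)$ results from $\alpha$ by deleting all variables. A *block* is a maximal non-empty factor consisting of variables. A letter *borders* $x$ if it immediately precedes or follows some block containing $x$. All other letters of $\Sigma$ are *free* for $x$. A variable of frequency $m$ is bordered by at most $2m$ letters.

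In a displayed pattern, each symbol $*$ is a *wildcard*, that is, a variable of its own which occurs nowhere else. We often use patterns of the form

$$\alpha=*\,\delta_1*\delta_2\cdots*\delta_n. \tag{1}$$

The strings $\delta_i$ are the *segments* of $\alpha$, and $\delta_n$ may be empty. The following rule is immediate.

> **(R)** If $\tau(\delta_i)$ is a factor of $\sigma(\delta_i)$ for all $i<n$, and $\tau(\delta_n)$ is a suffix of $\sigma(\delta_n)$, then $\tau$ can be redefined on the wildcards so that $\tau(\alpha)=\sigma(\alpha)$.

A *text* for a language is an infinite sequence that lists exactly its words. A family $(L_i)_{i\in\mathbb N}$ of non-empty languages with uniformly decidable membership is an *indexed family*. It is *learnable* if some computable function, given the growing initial segments of any text for any $L_i$, converges to an index of $L_i$. LIM-TEXT comprises the classes that have a learnable indexing. Every effective list of patterns defines an indexed family.

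A *telltale* for $L$ in a class $\mathcal L$ is a finite set $T\subseteq L$ such that no $L'\in\mathcal L$ satisfies $T\subseteq L'\subsetneq L$. Following [10], we call $\beta$ a *passe-partout* for $\alpha$ and $W$ if $W\subseteq L(\beta)\subsetneq L(\alpha)$. We use three known results.

**Fact 1 (Angluin [2])** *An indexed family $(L_i)_{i\in\mathbb N}$ is learnable iff some algorithm, on input $i$, enumerates a telltale for $L_i$ in this family.*

**Fact 2 (Shinohara [12])** $\mathrm{ePAT}^{\le1}_\Sigma\in$ LIM-TEXT.

**Fact 3 (Reidenbach [10], Gao [4])** *Let $\xi=x_1^2x_2^2x_3^2$. For every finite $U\subseteq L_{\{\mathtt a,\mathtt b\}}(\xi)$ there is a terminal-free pattern $\gamma$ such that $U\subseteq L_{\{\mathtt a,\mathtt b\}}(\gamma)$, $\gamma$ is a morphic image of $\xi$, and $\xi$ is not a morphic image of $\gamma$. Moreover, $\gamma$ can be chosen 4-regular.*

This is Lemma 7 of [10], combined with the theorem of [6] that inclusion of terminal-free E-pattern languages is characterised by morphisms. The last sentence is shown in the proof of Theorem 21 of [4]; we need it only for a remark on three letters.

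## 3 The Main Result

Our main theorem concerns the frequency of variables.

**Theorem 4** *Let $|\Sigma|=q$ and $m\ge1$.*

- (a) *If $q=2$, then $\mathrm{ePAT}^{\le m}_\Sigma\in$ LIM-TEXT iff $m=1$.*
- (b) *If $q\ge4$ and $m\ge q+3$, then $\mathrm{ePAT}^{\le m}_\Sigma\notin$ LIM-TEXT.*
- (c) *If $q\ge2m+3$, then $\mathrm{ePAT}^{\le m}_\Sigma\in$ LIM-TEXT.*

Its companion concerns the terminals.

**Theorem 5** *Let $|\Sigma|=q\ge2$ and $\ell\ge0$. Each of the following sets of patterns generates a class in LIM-TEXT iff $\ell\le q-3$:*

- (i) *the patterns with at most $\ell$ occurrences of terminals,*
- (ii) *the patterns with at most $\ell$ distinct terminals,*
- (iii) *the patterns in which every variable is bordered by at most $\ell$ letters.*

This section proves the negative assertions. By Fact 1, it suffices in each case to find a pattern $\alpha$ of the given kind that has a passe-partout of the same kind for every finite $W\subseteq L(\alpha)$. The positive assertions are proved in Section 4.

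### 3.1 Passe-partouts of bounded frequency

The first lemma replaces a variable of frequency one by repeated variables, without losing any word of a given finite set.

**Lemma 6** *Let $m\ge2$, and let $\alpha$ be an $m$-regular pattern containing a terminal. Let $x$ have frequency 1, and let $V\subseteq\mathrm{var}(\alpha)\setminus\{x\}$ consist of variables of frequency less than $m$. Assume that every $w\in L(\alpha)$ has a parse $\sigma_w$ such that each letter of $\sigma_w(x)$ occurs in $\sigma_w(z)$ for some $z\in V$.*

*Then for every finite $W\subseteq L(\alpha)$ there is a variable morphism $\phi$ such that*

- *$\beta=\phi(\alpha)$ is $m$-regular and $W\subseteq L(\beta)\subseteq L(\alpha)$, and*
- *every variable of $\phi(x)$ occurs twice in $\phi(x)$, or also occurs in $\phi(z)$ for some $z\in V$.*

**PROOF.** For $w\in W$ and $z\in V\cup\{x\}$, form $\phi_w(z)$ by replacing each position of $\sigma_w(z)$ with a new variable. Then do the following for each $w$ and each letter $c$. Group the positions of $\sigma_w(x)$ that carry $c$ into pairs, and identify the two variables of each pair. If a position is left over, identify its variable with that of one position carrying $c$ in some $\sigma_w(z)$, $z\in V$.

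For $z\in V\cup\{x\}$, let $\phi(z)$ be the concatenation of the strings $\phi_w(z)$, $w\in W$. Let $\phi$ fix all other variables. The second assertion holds by construction. The frequency of a new variable in $\beta$ is $2$, or $|\alpha|_z$ or $|\alpha|_z+1$ for some $z\in V$. Hence $\beta$ is $m$-regular.

To obtain $w\in W$ from $\beta$, map the variables introduced for $w$ back to their letters, erase the other new variables, and apply $\sigma_w$ to the remaining variables. $\square$

### 3.2 Two letters

**Lemma 7** *Let $\Sigma=\{\mathtt a,\mathtt b\}$ and*

$$\alpha=*\ \mathtt b\,t\,\mathtt{bbb}\,y\,\mathtt b\ *\ t\,x\,t'\ *\ \mathtt a\,y'\,\mathtt{aaa}\,t'\,\mathtt a\ *,$$

*where $t,t',x,y,y'$ are variables. For every finite $W\subseteq L(\alpha)$ there is a 2-regular passe-partout for $\alpha$ and $W$.*

**PROOF.** Reversing $\alpha$ and exchanging $\mathtt a$ with $\mathtt b$ gives $\alpha$ again, up to a renaming that exchanges $t$ with $t'$ and $y$ with $y'$. We use this symmetry twice.

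*Claim 1. Every $w\in L(\alpha)$ has a parse $\tau$ such that $\tau(x)=\varepsilon$, or $\tau(y)$ contains $\mathtt a$ and $\tau(y')$ contains $\mathtt b$.*

Let $\sigma$ be a parse of $w$ that violates the second alternative. By symmetry we may assume $\sigma(y)=\mathtt b^j$ with $j\ge0$.

If $\sigma(tx)\in\{\mathtt a\}^*$, then $\sigma(tx)=\sigma(xt)$. So we can append $\sigma(x)$ to the image of the second wildcard and erase $x$.

Otherwise, write $\sigma(tx)=v_1\mathtt bv_2$, and let $w_1,w_2$ be the images of the first two wildcards. The part of $w$ in front of the first occurrence of $t'$ is

$$w_1\,\mathtt b\,\sigma(t)\ \ \mathtt{bbbb}\ \ \mathtt b^jw_2v_1\ \ \mathtt b\ \ v_2 .$$

It is also obtained by erasing $t$ and $x$, mapping the first wildcard to $w_1\mathtt b\sigma(t)$, mapping $y$ to $\mathtt b^jw_2v_1$, and mapping the second wildcard to $v_2$. None of these variables occurs further to the right. This proves Claim 1.

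*Claim 2. Let $u$ begin with $\mathtt b$, end with $\mathtt a$, and contain neither $\mathtt{aaa}$ nor $\mathtt{bbb}$. Then*

$$w_u=\mathtt b\ \mathtt{aaa}\ \mathtt{bbb}\ \mathtt{ab}\ \mathtt{aaa}\ u\ \mathtt{bbb}\ \mathtt{ab}\ \mathtt{aaa}\ \mathtt{bbb}\ \mathtt a$$

*belongs to $L(\alpha)$, and each of its parses maps $x$ to $u$.*

One parse maps $t,y,x,y',t'$ to $\mathtt{aaa},\mathtt a,u,\mathtt b,\mathtt{bbb}$, respectively, and erases the wildcards.

The word $w_u$ has exactly three occurrences $A_1,A_2,A_3$ of $\mathtt{aaa}$ and three occurrences $B_1,B_2,B_3$ of $\mathtt{bbb}$, in the order $A_1,B_1,A_2,B_2,A_3,B_3$. Any parse $\tau$ matches the terminal factors $\mathtt{bbb}$ and $\mathtt{aaa}$ of $\alpha$ with some $B_i$ and $A_j$, where $i<j$. In particular, $i=1$ or $j=3$.

If $i=1$, then $\mathtt b\tau(t)$ is a suffix of $\mathtt{baaa}$, so $\tau(t)=\mathtt{aaa}$. The second occurrence of $t$ is matched between $B_1$ and $A_j$. Hence it is matched with $A_2$, and $j=3$. Symmetrically, $j=3$ implies that the first occurrence of $t'$ is matched with $B_2$, and that $i=1$. So both conclusions hold, and $\tau(x)=u$. This proves Claim 2.

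By Claim 1, Lemma 6 applies with $m=2$ and $V=\{y,y'\}$. Let $\beta=\phi(\alpha)$ be the resulting pattern. It remains to find a word in $L(\alpha)\setminus L(\beta)$. Consider

$$u=\mathtt b(\mathtt{ba})^1\ \mathtt b(\mathtt{ba})^2\cdots\mathtt b(\mathtt{ba})^n,$$

which satisfies the assumptions of Claim 2 and has length $n^2+2n$. The factor $\mathtt{bb}$ occurs exactly at the beginnings of the $n$ displayed pieces, and these have distinct lengths of at most $2n+1$. Any factor of $u$ of length at least $4n+3$ therefore contains some $\mathtt b(\mathtt{ba})^i\mathtt{bb}$, and so it occurs only once in $u$.

Suppose $\rho(\beta)=w_u$. Then $\rho\circ\phi$ is a parse for $\alpha$, and Claim 2 gives $\rho(\phi(x))=u$. For each variable $z$ of $\phi(x)$, the word $\rho(z)$ occurs twice in $u$ or occurs within the 24 positions of $w_u$ outside $u$. Consequently,

$$n^2+2n\le|\phi(x)|\cdot\max\{4n+2,\,24\}.$$

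This fails for large $n$, and then $w_u\notin L(\beta)$. $\square$

Since $\alpha$ is 2-regular itself, Lemma 7 and Facts 1 and 2 prove Theorem 4(a).

**Example 8** For $W=\{w_{\mathtt{bba}}\}$, the two letters $\mathtt b$ in the image of $x$ are paired with each other, and the letter $\mathtt a$ is paired with the image of $y$. The passe-partout is

$$*\ \mathtt b\,t\,\mathtt{bbb}\,z_2\,\mathtt b\ *\ t\,z_1z_1z_2\,t'\ *\ \mathtt a\,z_3\,\mathtt{aaa}\,t'\,\mathtt a\ *.$$

### 3.3 An inclusion criterion

For larger alphabets we separate languages by means of morphisms. The criterion in [9] requires two letters that are absent from the patterns. We need a local version, in which these letters may depend on the variable.

**Definition 9 (Marking)** *A substitution $\sigma$ is a* marking of order $N$ *for a pattern $\gamma$ if, for every $z\in\mathrm{var}(\gamma)$,*

$$\sigma(z)=\mu_{z,1}\cdots\mu_{z,N}\ c_z\ \mu_{z,N+1}\cdots\mu_{z,2N},\qquad \mu_{z,i}=a_z\,b_z^{\,r(z,i)}\,a_z .$$

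*Here $a_z$ and $b_z$ are distinct free letters for $z$, and $c_z$ is empty or a third free letter for $z$. All the exponents $r(z,i)$ are pairwise distinct and exceed $|\gamma|+2$. The words $\mu_{z,i}$ are the* markers *of $z$.*

In $\sigma(\gamma)$, the maximal runs of a single letter that are longer than $|\gamma|+2$ are exactly the middle parts of the markers. Hence markers occur only at the places shown in the definition.

Given a parse of $\sigma(\gamma)$ for a pattern $\alpha$, we call a marker *intact* if each of its occurrences lies within the image of a single occurrence of a variable of $\alpha$.

**Lemma 10** *Let $\mathrm{sk}(\alpha)=\mathrm{sk}(\gamma)$, let $\sigma$ be a marking of order $N\ge|\alpha|$ for $\gamma$, and let $\tau(\alpha)=\sigma(\gamma)$.*

1. *Every $z\in\mathrm{var}(\gamma)$ has an intact marker among its first $N$ markers, and one among its last $N$ markers.*
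2. *Select one intact marker for each $z\in\mathrm{var}(\gamma)$. For $x\in\mathrm{var}(\alpha)$, obtain $\phi(x)$ from $\tau(x)$ by replacing each occurrence of a selected marker with its variable and deleting everything else. Then $\phi(\alpha)=\gamma$.*

**PROOF.** Put $w=\sigma(\gamma)$. The images of the symbols of $\alpha$ divide $w$ at fewer than $N$ points, and each point cuts at most one occurrence of a marker. This proves the first assertion.

Let $p_1<\dots<p_n$ be the positions of $w$ that stem from the terminals of $\gamma$, and let $p_1'<\dots<p_n'$ be those that stem from the terminals of $\alpha$. Suppose $p_i'>p_i$ for some $i$, and take the largest such $i$. If $i<n$, then $p_i'<p_{i+1}'\le p_{i+1}$. In any case, $p_i'$ lies in the image of the block of $\gamma$ that directly follows the $i$-th terminal, and it carries the same letter as that terminal. This is impossible, since $\sigma$ uses only free letters. Symmetrically, $p_i'<p_i$ is impossible.

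So $p_i=p_i'$ for all $i$. Now keep these positions of $w$, replace the selected markers with their variables, and delete the rest. Read according to $\sigma$, the result is $\gamma$. Read according to $\tau$, it is $\phi(\alpha)$. $\square$

**Corollary 11** *Let $\mathrm{sk}(\alpha)=\mathrm{sk}(\gamma)$, and let every variable of $\gamma$ have at least two free letters. If $L(\gamma)\subseteq L(\alpha)$, then some variable morphism maps $\alpha$ to $\gamma$.*

**PROOF.** Apply Lemma 10 to a marking of order $|\alpha|$ in which all $c_z$ are empty. $\square$

### 3.4 Chains and filters

We now construct segments in which certain variables can be erased from a parse, although no variable morphism that fixes the pattern can change them. We use the following observation.

> **(S)** Let $h$ be a variable morphism with $h(\alpha)=\alpha$ that fixes the variables $y$ and $z$. If $y\delta z$ is a factor of $\alpha$, or $y\delta$ is a suffix of $\alpha$, then $h(\delta)=\delta$.

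Indeed, the occurrences of $y$ in $\alpha$ already produce all occurrences of $y$ in $h(\alpha)$. So the $i$-th occurrence produces the $i$-th occurrence, and the same holds for $z$.

**Definition 12 (Chain)** *Let $t_1,\dots,t_n$ be distinct variables, $n\ge2$. Put $g_1=t_1$, and let $g_2,\dots,g_n$ be new variables. The* chain *with inputs $t_1,\dots,t_n$ and output $g_n$ consists of the* links *$g_{i-1}g_it_i$, $2\le i\le n$.*

Chains have two properties.

> **(C1)** If a substitution $\sigma$ is changed by erasing $t_j$ and $g_j,\dots,g_n$, then the new image of every link is a factor of its old image.
>
> **(C2)** If the links are factors of $\alpha$, and a variable morphism $h$ with $h(\alpha)=\alpha$ fixes all inputs, then $h$ fixes the output.

For (C1), the image of link $i$ is unchanged if $i<j$, becomes $\sigma(g_{j-1})$ if $i=j$, and becomes $\sigma(t_i)$ if $i>j$. Property (C2) follows from (S) by induction.

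**Definition 13 (Filter)** *Let $\eta\in X^+$ and $k\ge1$. Let $c_1,\dots,c_{2k-1}\in\Sigma$ and $c_{2k}\in\Sigma\cup\{\varepsilon\}$, and let $C$ be the set of letters in this list. Take new variables $t_1,\dots,t_{2k}$ and $p_1,\dots,p_k$. The* filter *for $\eta$ and $C$ consists of*

- *the* tests *$\theta_i=c_{2i-1}\ t_{2i-1}\,p_i\,\eta\,t_{2i}\ c_{2i}$ for $1\le i\le k$,*
- *the* copies *$p_i\,\eta$ for $1\le i\le k$, and*
- *the links of a chain with inputs $t_1,\dots,t_{2k}$.*

*The output $g$ of this chain is the* output *of the filter.*

*A pattern of the form (1)* contains *the filter if these strings are among its segments, the $t_j$ and $p_i$ occur nowhere else, and every variable of $\eta$ has frequency at least 3. If $c_{2k}=\varepsilon$, we also require $\theta_k$ to be the last segment.*

**Lemma 14** *Suppose $\sigma(\eta)$ contains a letter of $C$. Then $\sigma$ can be changed on the variables of the filter, including those of $\eta$, into a substitution $\tau$ such that $\tau(\eta)=\tau(g)=\varepsilon$ and $\tau(\delta)$ is a factor of $\sigma(\delta)$ for every string $\delta$ of the filter. If $c_{2k}=\varepsilon$, then $\tau(\theta_k)$ is a suffix of $\sigma(\theta_k)$.*

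**PROOF.** Write $\sigma(\eta)=u\,c_j\,v$ with $c_j\in C$, and put $i=\lceil j/2\rceil$. Erase $t_j$, the variables $g_j,\dots,g_{2k}$, and the variables of $\eta$. The links are then covered by (C1).

For $i'\ne i$, put $\tau(p_{i'})=\sigma(p_{i'}\eta)$. This preserves the images of the corresponding tests and copies.

If $j$ is odd, put $\tau(p_i)=v$. Then $\tau(\theta_i)=c_j\,v\,\sigma(t_{2i})\,c_{2i}$ is a suffix of $\sigma(\theta_i)$.

If $j$ is even, put $\tau(p_i)=\sigma(p_i)u$. Then $\tau(\theta_i)=c_{2i-1}\,\sigma(t_{2i-1}p_i)\,u\,c_j$ is a prefix of $\sigma(\theta_i)$. This case does not arise for $i=k$ if $c_{2k}=\varepsilon$.

In both cases, $\tau(p_i\eta)$ is a factor of $\sigma(p_i\eta)$. $\square$

**Lemma 15** *Let $\alpha$ contain a filter with output $g$. Every variable morphism $h$ with $h(\alpha)=\alpha$ fixes $g$.*

**PROOF.** Since $h$ creates no terminals, it maps each block of $\alpha$ to itself. Consider the block $t\,p\,\eta\,t'$ of a test, and let $z$ be the last symbol of $\eta$.

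The variables $t,p,t'$ have frequency 2. So they do not occur in the image of any variable of $\eta$, whose frequency is at least 3. Furthermore, each of the factors $tp$ and $zt'$ occurs only once in $\alpha$. So neither of them occurs in $h(t)$, $h(p)$ or $h(t')$.

It follows that the symbols $t,p,t'$ of the block lie in three different words among $h(t),h(p),h(t')$, necessarily in this order. Thus $h(t)$ is a non-empty prefix of the block that does not contain $tp$, which means $h(t)=t$. Likewise $h(t')=t'$. Hence $h$ fixes all inputs of the chain, and (C2) applies. $\square$

### 3.5 Larger alphabets

We first use several filters to ensure that a variable $x$ is needed only if every letter of $\Sigma$ occurs in the images of certain other variables.

**Lemma 16** *Let $q\ge4$. There is a $(q+3)$-regular pattern $\alpha$ that has a $(q+3)$-regular passe-partout for every finite $W\subseteq L(\alpha)$.*

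**PROOF.** Choose two-element sets $Q_1,\dots,Q_n$ with union $\Sigma$ and with $Q_1=Q_2$. Put $C_r=\Sigma\setminus Q_r$, pick a letter $d_r\in C_r$, and let $k=\lceil(q-2)/2\rceil$.

For each $r$, take new variables $s_r,s_r'$ and a filter for $\eta_r=s_rs_r'$ and $C_r$ with $k$ tests. If $q$ is odd, one letter of $C_r$ is listed twice, so that $c_{2k}\ne\varepsilon$. Different filters share no variables. Call the output of this filter $f_r$, and define two *guards*

$$f_r\,s_rs_r'\,f_r\qquad\text{and}\qquad f_r\,s_r's_r\,f_r .$$

Take one further chain, the *main chain*, with inputs $s_1',\dots,s_n'$. In this proof, $g_1,\dots,g_n$ refer to the main chain, so its links are $g_{r-1}g_rs_r'$.

The pattern $\alpha$ has the form (1). For $r=1,\dots,n$ in turn, it lists these segments:

1. the tests of filter $r$;
2. the one-letter segment $d_r$;
3. the copies and links of filter $r$, its two guards and, if $r\ge2$, the link $g_{r-1}g_rs_r'$;
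4. the segment $d_r$ again.

They are followed by the last segment $g_nx$, where $x$ is a new variable.

The frequencies of $s_r$ and $s_r'$ are $2k+2$ and $2k+3$, and so they lie between 4 and $q+2$. Each $f_r$ has frequency 5, and all other frequencies are at most 2. In particular, $\alpha$ contains all the filters.

*Claim 1. Every variable of $\alpha$ has at least two free letters.*

The segments in item 3 lie in a single block, which has $d_r$ on both sides. The variables of filter $r$, including $s_r$ and $s_r'$, are therefore bordered only by letters of $C_r$. For $s_1'$, which occurs in the link $g_1g_2s_2'$, this uses $C_1=C_2$. For $2\le r<n$, only $d_r$ and $d_{r+1}$ border $g_r$, and only $d_n$ borders $g_n$. The wildcards and $x$ occur once, so each is bordered by at most two letters. As $q\ge4$, Claim 1 follows.

*Claim 2. Every $w\in L(\alpha)$ has a parse $\tau$ such that $\tau(x)=\varepsilon$, or every letter of $\Sigma$ occurs in some $\tau(\eta_r)$.*

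Let $\sigma$ be a parse of $w$. If every $\sigma(\eta_r)$ contains both letters of $Q_r$, we are done. Otherwise, one of the following cases holds for some $r$.

*Case (i): $\sigma(\eta_r)$ contains a letter of $C_r$.* We change $\sigma$ according to Lemma 14. The images of both guards of filter $r$ become empty.

*Case (ii): $\sigma(\eta_r)$ is a power of one letter, possibly empty.* We map $s_r$ to $\sigma(\eta_r)$ and erase $s_r'$. Since $\sigma(s_r)$ and $\sigma(s_r')$ commute, this preserves the images of all segments of filter $r$ and of both guards.

In either case $s_r'$ is now erased. We also erase $g_r,\dots,g_n$ and $x$. The main chain is covered by (C1), and the image of the last segment becomes empty. So (R) gives a parse of $w$ that erases $x$. This proves Claim 2.

By Claim 2, Lemma 6 applies with $m=q+3$ and $V=\{s_r,s_r'\mid 1\le r\le n\}$. It yields a $(q+3)$-regular pattern $\beta=\phi(\alpha)$ with $W\subseteq L(\beta)\subseteq L(\alpha)$.

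Suppose $L(\alpha)\subseteq L(\beta)$. By Claim 1 and Corollary 11, there is a variable morphism $\psi$ with $\psi(\beta)=\alpha$. Then $h=\psi\circ\phi$ satisfies $h(\alpha)=\alpha$, and by Lemma 15 it fixes every $f_r$. Applying (S) to the guards gives

$$h(s_rs_r')=s_rs_r'\qquad\text{and}\qquad h(s_r's_r)=s_r's_r .$$

These two strings differ, so neither $h(s_r)$ nor $h(s_r')$ is empty. Hence $h(s_r')=s_r'$ for all $r$. Now (C2) gives $h(g_n)=g_n$, and (S) gives $h(x)=x$.

Thus $\psi(z)=x$ for some variable $z$ of $\phi(x)$. But $z$ occurs at least twice in $\beta$, whereas $x$ occurs only once in $\psi(\beta)=\alpha$. This contradiction shows that $\beta$ is a passe-partout. $\square$

This proves Theorem 4(b). If terminals are to be saved rather than occurrences of variables, a single filter suffices.

**Lemma 17** *Let $q\ge3$. There is a pattern $\alpha$ with exactly $q-2$ occurrences of terminals that has, for every finite $W\subseteq L(\alpha)$, a passe-partout with the same skeleton.*

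**PROOF.** Write $\Sigma=\{\mathtt a,\mathtt b,c_1,\dots,c_{q-2}\}$, and put $c_{q-1}=\varepsilon$ if $q$ is odd. Take the filter for $\xi=x_1^2x_2^2x_3^2$ and this list of the $c_j$, and let $g$ be its output. Let $\alpha$ be of the form (1), with the segments of the filter and the segment $g\,\xi\,g$. If $q$ is odd, the last test is placed last. If $q$ is even, we add an empty last segment.

By Lemma 14 and (R), every $w\in W$ has a parse $\sigma_w$ with $\sigma_w(\xi)\in\{\mathtt a,\mathtt b\}^*$. Apply Fact 3 to $U=\{\sigma_w(\xi)\mid w\in W\}$, and write the resulting pattern $\gamma$ in new variables. Let $\phi$ map $\xi$ to $\gamma$ and fix all variables other than $x_1,x_2,x_3$, and put $\beta=\phi(\alpha)$. The variables $x_1,x_2,x_3$ occur in $\alpha$ only within complete occurrences of $\xi$. Hence $W\subseteq L(\beta)\subseteq L(\alpha)$.

Suppose $L(\alpha)\subseteq L(\beta)$. The letters $\mathtt a$ and $\mathtt b$ are free for all variables, so Corollary 11 gives a variable morphism $\psi$ with $\psi(\beta)=\alpha$. By Lemma 15, $\psi\circ\phi$ fixes $g$. Then (S) yields $\psi(\gamma)=\psi(\phi(\xi))=\xi$, contrary to the choice of $\gamma$. $\square$

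Each of the three sets in Theorem 5 is contained in the next, and each grows with $\ell$. So Lemma 17 proves the negative part of that theorem for $q\ge3$. For $q=2$, it follows from Lemma 7 of [10].

For $q=3$, the pattern of Lemma 17 contains $\xi$ three times. If $\gamma$ is chosen 4-regular, then $\alpha$ and $\beta$ are 12-regular. Hence $\mathrm{ePAT}_\Sigma^{\le12}\notin$ LIM-TEXT for the one alphabet size that parts (a) and (b) of Theorem 4 leave out.

## 4 Free Letters and the Learnability of Bounded Frequency Patterns

In Lemmas 16 and 17, every variable of $\alpha$ has at least two free letters. We now show that a third one guarantees learnability. If three letters are absent from the patterns altogether, this amounts to combining the methods of [11] and [9]. For patterns of bounded frequency, however, all letters may occur as terminals, and it is essential that the free letters can vary from one variable to the next.

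**Definition 18 (Reduced pattern)** *A pattern $\alpha$ is* reduced *if every variable morphism $h$ with $h(\alpha)=\alpha$ fixes all variables of $\alpha$.*

This property is decidable, since the images of the variables are factors of $\alpha$.

Suppose $h$ witnesses that $\alpha$ is not reduced. Comparing lengths shows that $h$ erases some variable. Deleting all erased variables from $\alpha$ gives a shorter pattern $\alpha'$ with $h(\alpha')=\alpha$, and so $L(\alpha')=L(\alpha)$. The remaining variables keep their free letters. By iteration, we can compute from any pattern an equivalent reduced pattern without losing free letters.

**Lemma 19** *Let $\alpha$ be reduced, and let each of its variables have at least three free letters. For every $x\in\mathrm{var}(\alpha)$ one can compute a word $w_x\in L(\alpha)$ and a letter $c$ such that*

1. *$|w_x|_c=|\mathrm{sk}(\alpha)|_c+|\alpha|_x$, and*
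2. *$c$ occurs in $\tau(x)$ for every parse $\tau$ of $w_x$.*

**PROOF.** Let $c$ be free for $x$. For every $z\in\mathrm{var}(\alpha)$, choose two distinct free letters $a_z,b_z$ other than $c$. Let $\sigma$ be a marking of order $N=|\alpha|$ with these letters, with $c_x=c$, and with $c_z=\varepsilon$ for $z\ne x$. Then $w_x=\sigma(\alpha)$ satisfies the first assertion.

Let $\tau(\alpha)=w_x$. By Lemma 10, $x$ has an intact marker $\mu$ among its first $N$ markers and an intact marker $\mu'$ among its last $N$ markers. Apply the second part of that lemma with $\gamma=\alpha$, selecting first $\mu$ and then $\mu'$ for $x$. Both resulting morphisms map $\alpha$ to itself, so both fix $x$. Hence $\tau(x)$ contains each of $\mu$ and $\mu'$ exactly once.

Each of these markers occurs exactly $|\alpha|_x$ times in $w_x$. Their leftmost occurrences in $w_x$ therefore both lie in the image of the leftmost $x$ under $\tau$. The letter $c$ stands between them, so it occurs in $\tau(x)$. $\square$

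**Theorem 20** *Let $\Pi$ be a non-empty, recursively enumerable set of patterns in which every variable has at least three free letters. Then $\{L(\alpha)\mid\alpha\in\Pi\}\in$ LIM-TEXT.*

**PROOF.** Given a pattern in $\Pi$, compute an equivalent reduced pattern $\alpha$ as above, and put

$$T=\{\mathrm{sk}(\alpha)\}\cup\{w_x\mid x\in\mathrm{var}(\alpha)\}.$$

By Fact 1, it suffices to show that $T$ is a telltale for $L(\alpha)$.

Let $\beta\in\Pi$ satisfy $T\subseteq L(\beta)\subseteq L(\alpha)$. Each of the two skeletons belongs to the language of the other pattern. So each is a subsequence of the other, and they are equal. By Corollary 11, there is a variable morphism $\phi$ with $\phi(\alpha)=\beta$.

Fix $x\in\mathrm{var}(\alpha)$, let $c$ be its letter from Lemma 19, and let $\rho(\beta)=w_x$. Since $\rho\circ\phi$ is a parse of $w_x$ for $\alpha$, there is a variable $x'$ in $\phi(x)$ such that $\rho(x')$ contains $c$. Then

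$$|\alpha|_x\ \le\sum_{z\in\mathrm{var}(\alpha)}|\alpha|_z\,|\phi(z)|_{x'}\ =\ |\beta|_{x'}\ \le\ |w_x|_c-|\mathrm{sk}(\beta)|_c\ =\ |\alpha|_x .$$

Hence $x'$ occurs exactly once in $\phi(x)$, and it does not occur in $\phi(z)$ for any other $z\in\mathrm{var}(\alpha)$.

In particular, the variables $x'$ are pairwise distinct. Let $\psi$ map each $x'$ to $x$ and erase all other variables. Then $\psi(\phi(x))=x$ for all $x\in\mathrm{var}(\alpha)$, so $\psi(\beta)=\alpha$. Thus $L(\beta)=L(\alpha)$. $\square$

If $q\ge2m+3$, every variable of an $m$-regular pattern has at least three free letters. The same holds for the patterns in Theorem 5 if $\ell\le q-3$. All these sets of patterns are decidable. Theorem 20 therefore completes the proofs of Theorems 4 and 5.

## 5 Conclusion

Let $m_q$ be the least $m$ for which the $m$-regular patterns over $q$ letters generate a non-learnable class. We have shown that

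$$m_2=2,\qquad 2\le m_3\le12,\qquad \left\lfloor\frac{q-1}{2}\right\rfloor\le m_q\le q+3\quad\text{for } q\ge4 .$$

So the non-learnability discovered in [10] already holds at the lowest possible frequency. Over larger alphabets, a frequency linear in $q$ is both necessary and sufficient for it. The corresponding number of terminals is exactly $q-2$.

We have not determined $m_q$ for $q\ge3$. The factor of two between our bounds has a visible origin: one occurrence of a variable can be bordered by two letters, whereas a filter spends two occurrences, a test and a copy, on these two letters. Whether this expense can be avoided remains open.
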